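# TRANSLATION MONOTONE VECTOR QUASIEQUILIBRIUM PROBLEMS: HÖLDER STABILITY WITHOUT UNIQUENESS AND A CONVEXITY CRITERION FOR IMPROVEMENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Zuo and Chen gave conditions under which a solvable parametric weak vector quasiequilibrium problem, ordered by an improvement set $D$, has a unique and Hölder continuous solution. We improve their theorem in two directions. First, in normed spaces, we extend it so that quadratic monotonicity becomes compatible with moving constraints. Second, for convex problems, we dispense with uniqueness and with assumed solvability. Here the constraint sets are compact and convex, and their speed in an exchange distance stays below an explicit threshold. The bifunction is continuous, zero on the diagonal, cone-convex in its second variable, and Lipschitz and strongly monotone under simultaneous translations of its variables. If $\bigcup_{t\ge1}t\operatorname{int}D$ is convex, then the solution sets are nonempty and Hölder continuous under Hölder perturbations of the data, with constants independent of $D$. The threshold is sharp in Hilbert spaces. If that union is not convex, even lower semicontinuity fails for some strongly monotone affine vector variational inequality on a triangle.

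## 1. Introduction

Improvement sets [7, 12] allow exact and approximate solutions of vector problems to be studied within one model. Wei, Zuo and Chen [26] used them to formulate the problem of finding $x\in K(x,\lambda)$ such that $f(x,y,\mu)\notin-\operatorname{int}D$ for all $y\in K(x,\lambda)$. Their main result [26, Theorem 4.3], which develops the method of [1, 5], asserts that the solution, assumed to exist, is unique and Hölder continuous in $(\lambda,\mu)$. Let $\psi$ be the Gerstewitz scalarization of $f$, and write $t^-:=\max\{-t,0\}$. The decisive hypotheses are the monotonicity condition

$$h\|x-y\|^\beta\le\psi(x,y,\mu)^-+\psi(y,x,\mu)^- \tag{1}$$

and the relations $\beta=\alpha_1\delta$ and $h>2n\rho\ell_1^\delta$. Here $(\ell_1,\alpha_1)$ and $(n,\delta)$ are the Hölder data of $K(\cdot,\lambda)$ and $f(x,\cdot,\mu)$, and $\rho$ is the Lipschitz constant of the scalarizing function.

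These hypotheses leave out two basic situations. For Lipschitz data and moving constraints they require $\beta=1$, and the estimate given for $\beta=2$ in [26, Proposition 3] contains a term that does not vanish with the perturbation. Moreover, vector problems and approximate problems normally have many solutions. In fact, if $D$ is closed and $f(x,x,\mu)=0$, then (1) can hold only on discrete sets (Remark 2).

Parts of these situations have been treated separately. Hölder continuity of sets of exact solutions with respect to a cone was obtained by linear scalarization in [15, 16], and for quasiequilibria in [14, 23]. Approximate solution sets at a positive tolerance were studied under concavity-type assumptions in [2, 3]. For improvement and free-disposal sets, semicontinuity theorems appear in [6, 28].

For scalar quasivariational inequalities in Hilbert spaces, Noor and Oettli [22] assumed that the projection onto $K(x)$ is $\tau$-Lipschitz in $x$. Nesterov and Scrimali [20] proved unique solvability for $k\tau<h$ when the operator is $k$-Lipschitz and $h$-strongly monotone. Wachsmuth [25] showed that this bound is sharp and improved it for gradients and translated sets. Strongly pseudomonotone operators are considered in [21].

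The present paper makes three contributions.

First, Theorem 4.1 compares two constraint sets after a translation. For normed spaces and $\delta\le1$, its case of zero translation is [26, Theorem 4.3], with the same constants. It also admits $\beta=2$ with moving constraints, and it needs no convexity.

Second, Theorem 5.1 replaces (1) by a condition that does not force uniqueness, and it proves existence together with a Hausdorff estimate for the whole solution set. It requires compact convex constraints that are Lipschitz in the exchange distance, quasiconvexity of $\psi(x,\cdot,\mu)$, and regularity of $f$ under translations, so it does not imply Theorem 4.1. In Hilbert spaces it carries the sharp threshold of [20], for compact constraint sets, to nonlinear vector bifunctions and to exact and approximate solutions alike.

Third, Theorem 5.2 determines the improvement sets for which all convex, translation monotone problems of this kind are stable. They are exactly those for which $\bigcup_{t\ge1}t\operatorname{int}D$ is convex, and a single estimate serves for all of them. We know of no earlier estimate with this uniformity in $D$, nor of such a converse.

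Section 2 collects the tools and Section 3 describes the model. Sections 4 and 5 contain the stability results.

## 2. Notations and Preliminaries

Let $X$ and $Y$ be real normed spaces, and let $\mathbb B$ be the closed unit ball of $X$. The Hausdorff distance is denoted by $d_H$. Let $C\subset Y$ be a proper closed convex cone with nonempty interior. We fix $q\in\operatorname{int}C$ and put $\rho:=1/\operatorname{dist}(q,\operatorname{bd}C)$. A mapping $g:X\to Y$ is $C$-convex if $g(ty+(1-t)y')\in tg(y)+(1-t)g(y')-C$ for all $y,y'\in X$ and $t\in[0,1]$.

**Definition 2.1.** [7, 12, 10] A nonempty set $D\subset Y$ is an improvement set if $0\notin D$ and $D+C=D$. Its Gerstewitz function is

$$\varphi_D(z):=\inf\{t\in\mathbb R\mid z\in tq-D\}.$$

**Proposition 1.** *For every improvement set $D$, the function $\varphi_D$ is finite, and:*

- (i) *$\varphi_D(z)<0$ if and only if $z\in-\operatorname{int}D$;*
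- (ii) *$\varphi_D(z+tq)=\varphi_D(z)+t$ for $t\in\mathbb R$, and $\varphi_D(z+c)\ge\varphi_D(z)$ for $c\in C$;*
- (iii) *$\varphi_D$ is $\rho$-Lipschitz;*
- (iv) *$\varphi_D$ is convex if $D$ is convex.*

For closed proper sets with $D+C=D$ these facts are proved in [10, 24] and collected in [26, Proposition 1]. The general case follows from the inclusion $\operatorname{cl}D+\operatorname{int}C\subset D$. It shows that $\operatorname{cl}D$ is proper and has the same interior and the same Gerstewitz function as $D$.

**Definition 2.2.** The open co-radiant hull of an improvement set $D$ is

$$\widehat D:=\bigcup_{t\ge1}t\operatorname{int}D.$$

The set $\widehat D$ is an open improvement set, and it is convex whenever $D$ is convex. For the use of co-radiant sets in approximate vector optimization, see [11].

**Lemma 2.3.**

- (a) [9] *Let $Q$ be a nonempty compact convex subset of a normed space. Every mapping $Q\rightrightarrows Q$ with closed graph and nonempty convex values has a fixed point.*
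- (b) [19, 17] *Let $X$ be complete, and let $\Phi:X\rightrightarrows X$ have nonempty compact values and be $c$-Lipschitz for $d_H$, where $c<1$. Then its fixed point set is nonempty, and*
$$\operatorname{dist}(x,\operatorname{Fix}\Phi)\le\frac{\operatorname{dist}(x,\Phi(x))}{1-c}\qquad(x\in X).$$

The bound in (b) comes from Nadler's iteration. Given $c'\in(c,1)$ and $r>\operatorname{dist}(x,\Phi(x))$, choose $x_0=x$ and $x_{j+1}\in\Phi(x_j)$ with $\|x_{j+1}-x_j\|<r(c')^j$. The limit is a fixed point within distance $r/(1-c')$ of $x$.

We shall measure the motion of the constraints as follows.

**Definition 2.4.** The exchange distance between nonempty sets $A,B\subset X$ is

$$d_{\rm ex}(A,B):=\sup_{a\in A,\ b\in B}\ \inf\{\|v\|\mid a+v\in B,\ b-v\in A\}.$$

The vector $v=b-a$ is always admissible, and the infimum is attained when $A$ and $B$ are compact. Clearly $d_H\le d_{\rm ex}$.

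**Proposition 2.**

- (i) *$d_{\rm ex}(A+a,A+b)\le\|a-b\|$ and $d_{\rm ex}(A+A',B+B')\le d_{\rm ex}(A,B)+d_{\rm ex}(A',B')$.*
- (ii) *If $A$ is bounded and convex and $s,t\ge0$, then $d_{\rm ex}(sA,tA)\le|s-t|\sup_{a\in A}\|a\|$.*
- (iii) *For each matrix $M$ there is $c_M$ such that the nonempty polyhedra $A_b:=\{y\mid My\le b\}$ satisfy $d_{\rm ex}(A_b,A_{b'})\le c_M\|b-b'\|_\infty$.*
- (iv) *If $A,B$ are nonempty compact convex subsets of a Hilbert space, with projections $P_A,P_B$ and support functions $\sigma_A,\sigma_B$, then*
$$d_{\rm ex}(A,B)=\sup_z\|P_Az-P_Bz\|=\operatorname{Lip}(\sigma_A-\sigma_B).$$

*Proof.* (i) For the first inequality take $v=b-a$. For the second, add admissible vectors.

(ii) Let $s\le t$ and $a,b\in A$. By convexity, $v=(t-s)b$ is admissible for the points $sa$ and $tb$.

(iii) For $a\in A_b$ and $a'\in A_{b'}$, the admissible vectors are the solutions of
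$$Mv\le b'-Ma,\qquad -Mv\le b-Ma'.$$
This system is solvable, and $v=0$ violates each inequality by at most $\|b-b'\|_\infty$. By Hoffman's theorem [13], the distance from $0$ to its solution set is at most the largest violation times a constant depending only on $M$.

(iv) Denote the second and third quantities by $\pi$ and $L$. Let $a=P_Az$ and $b=P_Bz$, and let $v$ be admissible. Adding
$$\langle z-a,b-v-a\rangle\le0\quad\text{and}\quad\langle z-b,a+v-b\rangle\le0$$
gives $\|b-a\|^2\le\langle b-a,v\rangle$. Hence $\pi\le d_{\rm ex}(A,B)$.

The function $\phi_A(z):=\max_{a\in A}(\langle z,a\rangle-\frac12\|a\|^2)$ has gradient $P_A$, so $\phi_A-\phi_B$ is $\pi$-Lipschitz. Since $\phi_A(tz)/t\to\sigma_A(z)$ as $t\to\infty$, we get $L\le\pi$.

Finally, suppose that some $a\in A$ and $b\in B$ have no admissible vector of norm at most $L$. The compact convex set $(B-a)\times(b-A)$ can then be strictly separated from $\{(v,v)\mid\|v\|\le L\}$. Thus there are $p,p'$ with
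$$\sigma_B(p)-\langle p,a\rangle+\sigma_A(p')-\langle p',b\rangle<-L\|p-p'\|.$$
The left side is at least $(\sigma_B-\sigma_A)(p)-(\sigma_B-\sigma_A)(p')$, which contradicts the definition of $L$. Hence $d_{\rm ex}(A,B)\le L$. ∎

**Remark 1.** For compact convex sets in a Hilbert space, Lipschitz continuity in $d_{\rm ex}$ is therefore exactly the projection condition of [22, 20]. In $\mathbb R^N$, the last quantity in (iv) is the Demyanov distance [8]. No smoothness of the sets is involved. Parts (i)–(iii) cover translations of arbitrary sets, dilations of bounded convex sets, polyhedra with moving right-hand sides (the setting of [27]), and sums of these.

## 3. The Parametric Model and Monotonicity Conditions

Let $\Lambda$ and $\Omega$ be metric spaces, with both metrics denoted by $d$. They may be neighborhoods of reference parameters. Let $K:X\times\Lambda\rightrightarrows X$ have nonempty values, let $f:X\times X\times\Omega\to Y$, and let $D$ be an improvement set, not necessarily closed.

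The problem (PUWVQEP) of [26] asks for $x\in K(x,\lambda)$ such that

$$f(x,y,\mu)\notin-\operatorname{int}D\qquad\text{for all }y\in K(x,\lambda).$$

Put $\psi:=\varphi_D\circ f$, $E(\lambda):=\{x\mid x\in K(x,\lambda)\}$ and $E(\Lambda):=\bigcup_\lambda E(\lambda)$. By Proposition 1(i), the solution set is

$$S(\lambda,\mu)=\{x\in E(\lambda)\mid\psi(x,y,\mu)\ge0\ \text{ for all }y\in K(x,\lambda)\}.$$

Throughout, $h$ and the Hölder exponents are positive, and all Hölder and Lipschitz constants are nonnegative.

**Remark 2.** Suppose that $D$ is closed, $f(x,x,\mu)=0$, and $f(x,\cdot,\mu)$ is $\delta$-Hölder with constant $n>0$. Then $\varphi_D(0)>0$ and
$$\psi(x,y,\mu)\ge\varphi_D(0)-n\rho\|x-y\|^\delta.$$
So (1) fails whenever $0<\|x-y\|^\delta\le\varphi_D(0)/(n\rho)$. In particular, the hypotheses of [26, Corollaries 1 and 2], on variational inequalities and optimization problems, cannot hold on a convex feasible set with more than one point.

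The following conditions avoid this obstruction.

**Definition 3.1.** In (a) and (b), $x,y\in X$, $\mu\in\Omega$ and $s>0$ are arbitrary, and $u:=y-x$.

(a) The mapping $f$ is *$h$-translation monotone* if
$$f(x+su,y+su,\mu)\in f(x,y,\mu)+hs\|u\|^2q+C.$$

(b) The mapping $f$ is *$h$-translation pseudomonotone with respect to $\varphi_D$* if
$$\psi(x,\cdot,\mu)\ge0\ \text{ on }[x,y]\quad\Longrightarrow\quad\psi(x+su,y+su,\mu)\ge hs\|u\|^2.$$

Condition (a) does not involve $D$. For smooth scalar bifunctions it is the strong $\nabla$-monotonicity used in descent methods for gap functions [18, 4].

**Proposition 3.** *Each of the following conditions implies that $f$ is $h$-translation pseudomonotone with respect to $\varphi_D$:*

- (i) *$f$ is $h$-translation monotone;*
- (ii) *(1) holds on $X$ with $\beta=2$, each $\psi(x,\cdot,\mu)$ is convex, and $\psi(x,x,\mu)=0$.*

*Proof.* Case (i) follows from Proposition 1(ii).

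In case (ii), let $\psi(x,\cdot,\mu)\ge0$ on $[x,y]$ and put $z:=x+su$. Convexity and $\psi(x,x,\mu)=0$ give $\psi(x,z,\mu)\ge0$, also when $s>1$. Hence (1) yields $\psi(z,x,\mu)\le-hs^2\|u\|^2$. Since $(1+s)z=x+s(z+u)$, convexity gives
$$0\le\psi(z,x,\mu)+s\,\psi(z,z+u,\mu).$$
Therefore $\psi(z,z+u,\mu)\ge hs\|u\|^2$. ∎

## 4. Hölder Continuity of the Unique Solution

We first keep (1) and weaken the requirement on the constraints. For translates of a fixed set, removing the translation by a change of variables is a standard device (see, e.g., [25]). Below, the translation may depend on the two points being compared.

**Theorem 4.1.** *Assume that $S(\lambda,\mu)\ne\emptyset$ for all $(\lambda,\mu)$. Let $E(\Lambda)\subset W\subset X$, $0\le\tau<1$, $0<\delta\le1$ and $0\le\theta<\beta$, and suppose that:*

- (i) *for all $x_1\in E(\lambda_1)$ and $x_2\in E(\lambda_2)$ there is $v$ with $\|v\|\le\tau\|x_1-x_2\|$ such that $x_2-v,\ x_1+v\in W$ and*
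$$\max\{\operatorname{dist}(x_2-v,K(x_1,\lambda_1)),\ \operatorname{dist}(x_1+v,K(x_2,\lambda_2))\}\le\ell_1\|x_1-x_2\|^{\alpha_1}+\ell_2d^{\alpha_2}(\lambda_1,\lambda_2);$$
- (ii) *for $x\in E(\Lambda)$ and $\mu\in\Omega$, the mapping $f(x,\cdot,\mu)$ is $\delta$-Hölder with constant $n$ on $W\cup\bigcup_\lambda K(x,\lambda)$;*
- (iii) *whenever $x\ne y$ and $x,y,x+v,y+v\in W$,*
$$\|f(x+v,y+v,\mu_2)-f(x,y,\mu_1)\|\le\big(k\|v\|^{\beta-\theta}+m\,d^\gamma(\mu_1,\mu_2)\big)\|x-y\|^\theta,$$
*where only $v=0$ is required if $\tau=0$;*
- (iv) *(1) holds for all $x,y\in W$ and $\mu\in\Omega$;*
- (v) *either $\ell_1=0$ or $\beta=\alpha_1\delta$, and*
$$h_*:=h-\frac{2n\rho\ell_1^\delta}{(1-\tau)^\beta}-k\rho\Big(\frac{\tau}{1-\tau}\Big)^{\beta-\theta}>0.$$

*Then each $S(\lambda,\mu)$ consists of a single point $x(\lambda,\mu)$, and*

$$(1-\tau)\|x(\lambda_1,\mu_1)-x(\lambda_2,\mu_2)\|\le\Big(\frac{2n\rho\ell_2^\delta}{h_*}\Big)^{\frac1\beta}d^{\frac{\alpha_2\delta}{\beta}}(\lambda_1,\lambda_2)+\Big(\frac{m\rho}{h_*}\Big)^{\frac1{\beta-\theta}}d^{\frac{\gamma}{\beta-\theta}}(\mu_1,\mu_2). \tag{2}$$

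*Proof.* **Step 1: An inequality for two solutions.** Let $x_i\in S(\lambda_i,\mu_i)$ be distinct, and choose $v$ as in (i). Put $z:=x_2-v$ and $w:=\|z-x_1\|$, and let $r$ be the right side of the inequality in (i). Since $\|x_1-x_2\|\le w+\|v\|$, we have

$$0<\|x_1-x_2\|\le\frac{w}{1-\tau},\qquad\|v\|\le\frac{\tau w}{1-\tau}. \tag{3}$$

The function $\psi(x_i,\cdot,\mu_i)$ is nonnegative on $K(x_i,\lambda_i)$. Conditions (i) and (ii) and Proposition 1(iii) therefore give
$$\psi(x_1,z,\mu_1)\ge-n\rho r^\delta,\qquad\psi(x_2,x_1+v,\mu_2)\ge-n\rho r^\delta.$$
The pair $(x_2,x_1+v)$ is the translate of $(z,x_1)$ by $v$. By (iii),
$$\psi(z,x_1,\mu_1)\ge-n\rho r^\delta-\rho\big(k\|v\|^{\beta-\theta}+m\,d^\gamma(\mu_1,\mu_2)\big)w^\theta.$$
Applying (1) to $x_1$ and $z$, we obtain
$$hw^\beta\le2n\rho r^\delta+\rho\big(k\|v\|^{\beta-\theta}+m\,d^\gamma(\mu_1,\mu_2)\big)w^\theta.$$
By (3), condition (v) and the subadditivity of $t\mapsto t^\delta$, it follows that

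$$h_*w^\beta\le2n\rho\ell_2^\delta d^{\alpha_2\delta}(\lambda_1,\lambda_2)+m\rho\,d^\gamma(\mu_1,\mu_2)\,w^\theta. \tag{4}$$

**Step 2: Conclusion.** If both parameters coincide, (4) contradicts $w>0$. This proves uniqueness. If $\mu_1=\mu_2$, then (4) bounds $w$ by the first term on the right of (2). If $\lambda_1=\lambda_2$, it bounds $w$ by the second term. Now use (3) and the triangle inequality through $x(\lambda_1,\mu_2)$. ∎

**Remark 3.** Taking $\tau=0$ and $W=E(\Lambda)$ gives [26, Theorem 4.3] with its constants. Here condition (ii) of that theorem is read as it is used in its proof, namely also at points of $K(x,\lambda)$.

For the new case, let $K$ have compact values and satisfy
$$d_{\rm ex}(K(x_1,\lambda),K(x_2,\lambda))\le\tau\|x_1-x_2\|,\qquad d_H(K(x,\lambda_1),K(x,\lambda_2))\le\ell_2d^{\alpha_2}(\lambda_1,\lambda_2).$$
Exchange $x_1\in K(x_1,\lambda_1)$ with a point of $K(x_2,\lambda_1)$ nearest to $x_2$. This shows that (i) holds with $\ell_1=0$ when $W$ is large enough, so the relation $\beta=\alpha_1\delta$ disappears. For $\beta=2$ and $\theta=1$, condition (v) becomes $\tau<h/(h+k\rho)$.

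This last bound cannot be relaxed in Theorem 4.1.

**Example 1.** Let $X=Y=\mathbb R$, $C=\mathbb R_+$, $q=1$, $D=[1,\infty)$, $K(x)=\tau x+[-1,1]$ and
$$f(x,y)=-\tfrac h2(y-x)^2-\tfrac k2(y^2-x^2)-1.$$
Then $\psi=f+1$. Put $\bar x:=1/(1-\tau)$. Conditions (i)–(iv) hold on $W=[-\bar x,\bar x]$ with $\ell_1=0$, $\beta=2$ and $\theta=1$. We have $K(\bar x)=[\bar x-2,\bar x]$ and
$$\psi(\bar x,\bar x-u)=u\big(k\bar x-\tfrac{h+k}2u\big).$$
If $\tau\ge h/(h+k)$, this is nonnegative for $0\le u\le2$. Then $\bar x$ and, by symmetry, $-\bar x$ are both solutions.

## 5. Hölder Continuity of the Solution Set

In this section $X$ is a Banach space. Given $h>0$ and $k\ge0$, we put

$$\kappa:=\begin{cases}\max\{h,k\rho\}&\text{if $X$ is a Hilbert space},\\ h+k\rho&\text{otherwise}.\end{cases}$$

**Theorem 5.1.** *Let $D$ be an improvement set, and suppose that:*

- (i) *$K$ has compact convex values, and $d_{\rm ex}(K(x_1,\lambda),K(x_2,\lambda))\le\tau\|x_1-x_2\|$ for all $x_1,x_2,\lambda$;*
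- (ii) *each $f(\cdot,\cdot,\mu)$ is continuous, and for all $x,y,v\in X$ and $\mu_1,\mu_2\in\Omega$,*
$$\|f(x+v,y+v,\mu_2)-f(x,y,\mu_1)\|\le\big(k\|v\|+m\,d^\gamma(\mu_1,\mu_2)\big)\|x-y\|;$$
- (iii) *each $\psi(x,\cdot,\mu)$ is quasiconvex, and $\psi(x,x,\mu)\ge0$;*
- (iv) *$f$ is $h$-translation pseudomonotone with respect to $\varphi_D$;*
- (v) *$h>\kappa\tau$.*

*Then every $S(\lambda,\mu)$ is nonempty. Moreover, the following hold for any two parameter pairs, where $e:=\ell\,d^\alpha(\lambda_1,\lambda_2)$.*

(a) *If $d_{\rm ex}(K(x,\lambda_1),K(x,\lambda_2))\le e$ for all $x$, then*

$$d_H\big(S(\lambda_1,\mu_1),S(\lambda_2,\mu_2)\big)\le\frac{\kappa\ell\,d^\alpha(\lambda_1,\lambda_2)+m\rho\,d^\gamma(\mu_1,\mu_2)}{h-\kappa\tau}. \tag{5}$$

(b) *Suppose instead that $d_H(K(x,\lambda_1),K(x,\lambda_2))\le e$ for all $x$. Suppose also that, on each set $K(z,\lambda_i)+e\mathbb B$ with $z\in E(\lambda_i)$ and $i=1,2$, the mapping $f(x,\cdot,\mu)$ is $n$-Lipschitz for all $x$ in that set and all $\mu$. Then*

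$$d_H\big(S(\lambda_1,\mu_1),S(\lambda_2,\mu_2)\big)\le\frac{\sqrt{2n\rho h\ell}\;d^{\alpha/2}(\lambda_1,\lambda_2)+\kappa\ell\,d^\alpha(\lambda_1,\lambda_2)+m\rho\,d^\gamma(\mu_1,\mu_2)}{h-\kappa\tau}. \tag{6}$$

Two arbitrary solutions can no longer be compared, so a nearby solution has to be constructed. As in descent methods for gap functions [18], we move toward a minimizer of $\psi$ in its second variable. We make this step implicit and prescribe its length.

*Proof.* For a nonempty compact convex set $A$, put
$$\Sigma(A,\mu):=\{x\in A\mid\psi(x,y,\mu)\ge0\ \text{ for all }y\in A\}.$$
This set is compact. By (iii), it contains every fixed point of $x\mapsto\operatorname{argmin}_A\psi(x,\cdot,\mu)$, so it is nonempty by Lemma 2.3(a).

Let $A,B$ be nonempty compact convex sets, and let $e\ge0$ be arbitrary. We consider two cases.

- Case I: $d_{\rm ex}(A,B)\le e$. Put $\eta:=0$ and $n:=0$.
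- Case II: $d_H(A,B)\le e$, and $f(x',\cdot,\mu_2)$ is $n$-Lipschitz on $A+e\mathbb B$ for every $x'$ in that set. Put $\eta:=2e$.

In Steps 1–3 we show that every $x\in\Sigma(A,\mu_1)$ satisfies

$$\operatorname{dist}(x,\Sigma(B,\mu_2))\le R_0:=\frac{\kappa e+m\rho\,d^\gamma(\mu_1,\mu_2)+\sqrt{n\rho h\eta}}{h}. \tag{7}$$

Fix such an $x$ and any $R>R_0$. Since $\kappa\ge h$, we have $R-e>\sqrt{n\rho\eta/h}\ge0$.

**Step 1: Construction of a candidate.** For $y\in B$ let
$$V(y):=\{(a,b)\in A\times B\mid\|b-x\|\le e,\ \|y-a\|\le e,\ \|(y-b)-(a-x)\|\le\eta\}.$$
This set is nonempty. In Case I, take $(a,b)=(y-v,x+v)$, where $v$ is a shortest admissible vector for $x$ and $y$. In Case II, take nearest points. The mapping $V$ has convex values and closed graph.

Let $B_0:=B\cap(x+e\mathbb B)$. For $b\in B_0$ and $y\in B$, define
$$t(b,y):=\max\{t\in[0,1]\mid\|b+t(y-b)-x\|\le R\},\qquad P(b,y):=b+t(b,y)(y-b).$$
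The function $t(\cdot,\cdot)$ is upper semicontinuous, because the constraint is closed. The norm in the constraint is convex in $t$ and is smaller than $R$ at $t=0$, hence at every $t\in[0,t(b,y))$. So $t(\cdot,\cdot)$ is also lower semicontinuous, and $P$ is continuous.

Apply Lemma 2.3(a) on $B\times A\times B_0$ to the mapping
$$(y,a,b)\longmapsto\Big(\operatorname{argmin}_B\psi\big(P(b,y),\cdot,\mu_2\big)\Big)\times V(y).$$
Let $(y,a,b)$ be a fixed point, and put $t:=t(b,y)$ and $x':=P(b,y)$. Then $x'\in B$, $\|x'-x\|\le R$, and $y$ minimizes $\psi(x',\cdot,\mu_2)$ on $B$. To conclude that $x'\in\Sigma(B,\mu_2)$, it suffices to prove

$$\psi(x',y,\mu_2)\ge0. \tag{8}$$

If $t=1$, then $x'=y$ and (8) follows from (iii). We therefore assume $t<1$.

**Step 2: A geometric inequality.** Put $z:=x'-x$ and $w:=a-x$. Then $\|z\|=R$, and

$$z-tw=(1-t)(b-x)+t(y-a),\qquad\text{so that}\qquad\|z-tw\|\le e. \tag{9}$$

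In particular $\|w\|\ge t\|w\|\ge R-e>0$. Let $\hat w:=w/\|w\|$. We claim that some $r>0$ satisfies

$$hr-k\rho\|z-r\hat w\|\ge hR-\kappa e. \tag{10}$$

If $X$ is not a Hilbert space, take $r=t\|w\|$ and use (9).

In a Hilbert space, $\|z-tw\|<\|z\|$ implies $c:=\langle z,\hat w\rangle>0$. The distance from $z$ to the line $\mathbb Rw$ is $s:=\sqrt{R^2-c^2}$, and $s\le e$ by (9). For $r:=R^2/c$ we have $\|z-r\hat w\|=Rs/c$. Hence
$$hr-k\rho\|z-r\hat w\|=\frac Rc\,(hR-k\rho s)\ge hR-\kappa e,$$
because $R\ge c$ and $hR-k\rho s\ge hR-\kappa e>0$.

**Step 3: Proof of (8).** Let $u:=(1-t)w$. The segment $[x,x+u]$ lies in $A$, so $\psi(x,\cdot,\mu_1)\ge0$ on it. Condition (iv), with $s=r/\|u\|$ in Definition 3.1(b), gives
$$\psi(x+r\hat w,\ x+r\hat w+u,\ \mu_1)\ge hr\|u\|.$$
Translate both arguments by $z-r\hat w$. By (ii), (10) and $R>R_0$,

$$\psi(x',x'+u,\mu_2)\ge\|u\|\big(hR-\kappa e-m\rho\,d^\gamma(\mu_1,\mu_2)\big)\ge\|u\|\sqrt{n\rho h\eta}\ge(1-t)\,n\rho\eta. \tag{11}$$

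The last inequality uses $\|w\|\ge R-e>\sqrt{n\rho\eta/h}$. On the other hand,
$$\|y-(x'+u)\|=(1-t)\|(y-b)-(a-x)\|\le(1-t)\eta.$$

In Case I, $y=x'+u$, and (11) is (8). In Case II, the points $x'$, $y$ and $x'+u=a+(z-tw)$ all belong to $A+e\mathbb B$. There $\psi(x',\cdot,\mu_2)$ is $n\rho$-Lipschitz, so (11) again gives (8). Letting $R\downarrow R_0$ proves (7).

**Step 4: The moving constraint.** Put $\Phi_{\lambda,\mu}(x):=\Sigma(K(x,\lambda),\mu)$, so that $S(\lambda,\mu)=\operatorname{Fix}\Phi_{\lambda,\mu}$. By (i) and Case I of (7), applied in both directions, $\Phi_{\lambda,\mu}$ is Lipschitz for $d_H$ with constant $\kappa\tau/h<1$. Lemma 2.3(b) shows that $S(\lambda,\mu)\ne\emptyset$.

For $x\in S(\lambda_1,\mu_1)$, apply (7) with $A=K(x,\lambda_1)$ and $B=K(x,\lambda_2)$. Lemma 2.3(b) then gives
$$\operatorname{dist}(x,S(\lambda_2,\mu_2))\le\frac{hR_0}{h-\kappa\tau}.$$
The same bound holds with the indices interchanged. Cases I and II yield (5) and (6), respectively. ∎

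We next ask for which improvement sets these conclusions follow from assumptions on the data alone. We call $(K,f)$ *regular* if the following hold:

- conditions (i), (ii) and (v) of Theorem 5.1 are satisfied;
- $f(x,x,\mu)=0$, and each $f(x,\cdot,\mu)$ is $C$-convex;
- $f$ is $h$-translation monotone.

None of these requirements refers to $D$.

Let $L(X,Y)$ be the space of bounded linear mappings from $X$ to $Y$. A mapping $T:X\to L(X,Y)$ is *$h$-strongly $C$-monotone* if
$$(T(x)-T(x'))(x-x')\in h\|x-x'\|^2q+C\qquad(x,x'\in X).$$
In that case $f(x,y)=T(x)(y-x)$ is $h$-translation monotone, since
$$f(x+su,y+su)-f(x,y)=(T(x+su)-T(x))u.$$

**Theorem 5.2.** *For an improvement set $D$, the following statements are equivalent.*

- (a) *The set $\widehat D$ is convex.*
- (b) *All conclusions of Theorem 5.1 hold for every regular pair $(K,f)$.*
- (c) *Let $K=\{x\in\mathbb R^2_+\mid x_1+x_2\le1\}$ and $f(x,y,\mu)=(T(x)+\mu T_1)(y-x)$ for $\mu\in\mathbb R$, where $T$ is affine and strongly $C$-monotone and $T_1\in L(\mathbb R^2,Y)$. For all such $T$ and $T_1$, the solution mapping $\mu\mapsto S(\mu)$ is lower semicontinuous at $0$.*

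*The constants in the estimates of (b) do not depend on $D$.*

*Proof.* **Step 1: For a regular pair, $D$ and $\widehat D$ give the same solutions.** One inclusion follows from $\operatorname{int}D\subset\widehat D$. For the other, let $x,y\in K(x,\lambda)$ and $f(x,y,\mu)\in-t\operatorname{int}D$ with $t\ge1$. Then $y':=x+(y-x)/t$ belongs to $K(x,\lambda)$, and
$$f(x,y',\mu)\in t^{-1}f(x,y,\mu)-C\subset-\operatorname{int}D.$$

**Step 2: (a) implies (b), and (b) implies (c).** If $\widehat D$ is convex, Proposition 1 shows that $\varphi_{\widehat D}\circ f$ is convex in $y$ and equals $\varphi_{\widehat D}(0)\ge0$ on the diagonal. Proposition 3(i) supplies condition (iv) of Theorem 5.1. That theorem thus applies to $\widehat D$, and Step 1 gives (b). The problems in (c) are regular with $\tau=0$, so (b) implies (c).

**Step 3: A chord outside a nonconvex $\widehat D$.** Suppose that $\widehat D$ is not convex, and put $\chi(z):=-\varphi_{\widehat D}(-z)$. Then $\widehat D=\{\chi>0\}$, the function $\chi$ is $\rho$-Lipschitz, and $\chi(z+sq)=\chi(z)+s$. There are $z_0,w\in Y$ and $s_0\in(0,1)$ such that $j(s):=\chi(z_0+sw)$ satisfies
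$$j(0)>0,\qquad j(1)>0,\qquad j(s_0)\le0.$$

A Lipschitz function of one variable is differentiable almost everywhere. It maps null sets, as well as the set where its derivative vanishes, to null sets. We can therefore choose $\eta\in(0,\min\{j(0),j(1)\})$ so that $j'$ exists and is nonzero at every point where $j=\eta$.

Let $(s_2,s_1)\subset(0,1)$ be the component of $\{j<\eta\}$ containing $s_0$. Then $j(s_1)=j(s_2)=\eta$ and $j'(s_1)>0>j'(s_2)$. Put $d_i:=z_0+s_iw-\eta q$. We have $\chi\le0$ on $[d_1,d_2]$, and there are $c,s_*>0$ such that

$$\chi(d_1+sw)\ge cs,\qquad\chi(d_2-sw)\ge cs\qquad(0\le s\le s_*). \tag{12}$$

The complement of $\widehat D$ is star-shaped about $0$. Hence the whole triangle $\operatorname{conv}\{0,d_1,d_2\}$ is disjoint from $\widehat D$.

**Step 4: Failure of (c).** Let $M:=1+\rho(\|d_1\|+\|d_2\|)$ and $N:=M/c$. For $x,u\in\mathbb R^2$ define
$$T(x)u:=\langle x,u\rangle q-u_1d_1-u_2d_2-N(x_2u_1-x_1u_2)w,\qquad T_1u:=-(u_1-u_2)w.$$
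The mapping $T$ is affine, and $(T(x)-T(x'))(x-x')=\|x-x'\|^2q$. For $y\in K$ we have $-f(0,y,0)=y_1d_1+y_2d_2\notin\widehat D$. Thus $0\in S(0)$.

Now let $0<\mu\le s_*/4$, and let $x\in K$ satisfy $\sigma:=\max\{x_1,x_2\}\le s_*/(2N)$. If $\sigma=x_2$, take $y=(1,0)$. Then
$$-f(x,y,\mu)=d_1+sw-x_1d_1-x_2d_2-(x_1-\|x\|^2)q,\qquad s:=N\sigma+\mu(1+x_2-x_1).$$
If $\sigma=x_1$, take $y=(0,1)$. Then
$$-f(x,y,\mu)=d_2-sw-x_1d_1-x_2d_2-(x_2-\|x\|^2)q,\qquad s:=N\sigma+\mu(1+x_1-x_2).$$
In both cases $N\sigma+\mu\le s\le s_*$, and (12) gives
$$\chi(-f(x,y,\mu))\ge c(N\sigma+\mu)-M\sigma=c\mu>0.$$
By Step 1, $x\notin S(\mu)$. So $S(\mu)$ misses a fixed neighborhood of $0\in S(0)$ for all small $\mu>0$, and (c) fails. ∎

**Remark 4.** Theorem 5.2 covers every convex improvement set. In particular, (5) and (6) hold for $D=\varepsilon q+\operatorname{int}C$ with the same constants for all $\varepsilon\ge0$. If $D\subset C$, then $\widehat D=\operatorname{int}D$, so the criterion is convexity of $\operatorname{int}D$. The set $\{y\in\mathbb R^2\mid y_2\ge1-|y_1|\}$ of [26, Example 4] fails the criterion. For such sets, extra hypotheses like those of Theorem 4.1 are unavoidable.

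We now turn to the two classes of problems discussed in Remark 2.

**Corollary 1.** *Let $\widehat D$ be convex, and let $K$ satisfy condition (i) of Theorem 5.1. Let $T:X\times\Omega\to L(X,Y)$ be $h$-strongly $C$-monotone in $x$, with*
$$\|T(x_1,\mu_1)-T(x_2,\mu_2)\|\le k\|x_1-x_2\|+m\,d^\gamma(\mu_1,\mu_2).$$
*If $h>\kappa\tau$, then the conclusions of Theorem 5.1 hold for the vector quasivariational inequality given by $f(x,y,\mu)=T(x,\mu)(y-x)$.*

*Proof.* The pair $(K,f)$ is regular, so Theorem 5.2 applies. ∎

**Corollary 2.** *Under the assumptions of Corollary 1, suppose that $T(\cdot,\mu)$ is the Fréchet derivative of $g(\cdot,\mu):X\to Y$. Then the same conclusions hold for the vector quasioptimization problem given by $f(x,y,\mu)=g(y,\mu)-g(x,\mu)$.*

*Proof.* For $\xi\in Y^*$ and $u=y-x$,
$$\xi(f(x,y,\mu))=\int_0^1\xi\big(T(x+su,\mu)u\big)\,ds.$$
Letting $\xi$ range over the unit ball of $Y^*$ gives condition (ii) of Theorem 5.1. If $\xi$ is nonnegative on $C$, then $\xi\circ g(\cdot,\mu)$ has a monotone derivative and is convex, and the formula gives the inclusion of Definition 3.1(a) after applying $\xi$. Since $C$ is a closed convex cone, $f$ is $C$-convex in $y$ and $h$-translation monotone. Thus $(K,f)$ is regular. ∎

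The first of the following examples has many solutions. The other two show that the threshold and the dependence on the constraints are optimal.

**Example 2.** Let $X=\mathbb R^N$ be Euclidean, and let $Y=\mathbb R^p$ carry the maximum norm, with $C=\mathbb R^p_+$ and $q=(1,\dots,1)$. For $\mu=(a_1,\dots,a_p)\in X^p$ put
$$g_i(x,\mu)=\tfrac12\|x-a_i\|^2,\qquad d(\mu,\mu')=\max_i\|a_i-a_i'\|.$$
Then $\rho=h=k=m=\gamma=\kappa=1$, and Corollary 2 applies for every $\tau<1$.

If $K$ is a sufficiently large fixed ball and $D=\varepsilon q+\operatorname{int}C$ with $\varepsilon\ge0$, separation of convex sets gives
$$S(\mu)=\operatorname{conv}\{a_1,\dots,a_p\}+\sqrt{2\varepsilon}\,\mathbb B.$$
A small common translation of the points $a_i$ produces equality in (5).

**Example 3.** The following construction is of the type used in [25]. Let $0<h\le k$ and $s:=\sqrt{k^2-h^2}$. Take the Euclidean plane $X=\mathbb R^2$, together with $Y=\mathbb R$, $C=\mathbb R_+$, $q=1$ and $D=(0,\infty)$. Let
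$$T(x)=(hx_1-sx_2,\ sx_1+hx_2),\qquad K(x,\lambda)=[-1,1]\times\Big\{\frac\tau k(sx_1+hx_2)+\lambda\Big\}.$$
The operator $T$ is $h$-strongly monotone and $k$-Lipschitz, and $\kappa=k$. Condition (i) of Theorem 5.1 holds, and part (a) applies with $\ell=\alpha=1$.

A point with $|x_1|<1$ is a solution exactly when
$$hx_1=sx_2\qquad\text{and}\qquad(h-k\tau)x_2=h\lambda.$$
In particular $0\in S(0)$. If $k\tau<h$, then for small $\lambda$,
$$\operatorname{dist}(0,S(\lambda))=\frac{k|\lambda|}{h-k\tau},$$
so (5) is an equality. If $k\tau=h$ and $\lambda\ne0$, no solution has $|x_1|<1$, and lower semicontinuity fails. Thus condition (v) is sharp in Hilbert spaces.

**Example 4.** Let $X$ be a Hilbert space, keep the scalar ordering of Example 3, and let $f(x,y)=\langle x-z,y-x\rangle$. The solution on a fixed compact convex set $A$ is $P_Az$, and (5) reads
$$\|P_Az-P_Bz\|\le d_{\rm ex}(A,B).$$
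By Proposition 2(iv), no smaller quantity can replace $d_{\rm ex}(A,B)$ for all $z$.

The square root in (6) is also needed, as is well known for projections. In $\mathbb R^2$ take $z=(0,1)$, $A=[0,1]\times\{0\}$ and $B=\operatorname{conv}(A\cup\{(\sqrt e,e)\})$ with $0<e<1$. Then
$$d_H(A,B)=e,\qquad\|P_Az-P_Bz\|=\sqrt{e/(1+e)}.$$

## 6. Conclusions

Comparing constraint sets through translated pairs of points extends the theorem of Wei, Zuo and Chen to quadratically monotone problems with moving constraints. For regular problems, the same comparison gives existence and Hölder continuity of the whole solution set. This holds for all regular problems exactly when the open co-radiant hull of the improvement set is convex. The constants then do not depend on the improvement set, and the threshold is sharp in Hilbert spaces.

Two questions remain open here. Compactness of the constraint sets is used in the fixed point argument of Theorem 5.1, and we have not removed it. We also have not determined whether $\kappa=h+k\rho$ is optimal in that theorem for general Banach spaces.
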